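# BUDGET-FIRST DECODING: THE PRICE OF HARD LIST AND TOKEN BUDGETS IN OPEN-ENDED GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budget-first predictor should deploy the most probable shortlist that fits a hard budget $T$. For an autoregressive model this list must be searched for, and the search also has a hard budget. We study the worst-case ratio between the model probability missed by the deployed list and that missed by the best feasible list. For lists of $T$ outputs and the model calls of $L\ge T$ generations, ordinary beam search has ratio $1+T/L$, and no deterministic decoder does better. The optimal randomized ratio, in expectation, is $2/(1+\sqrt{1-T/L})$ up to an additive $T/L^2$. For lists of $T$ tokens and $(1+\delta)T$ model calls, the optimal deterministic ratio is $1+1/\delta$. The optimal randomized ratio is $(1+o(1))\ln(1/\delta)$ as $\delta\to0$, attained by a new multiscale decoder. The upper bounds hold for every finitely supported model, independently of output length and vocabulary size, and both budgets hold on every run. The lower bounds use long outputs and large vocabularies.

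## 1 Introduction

Generative systems often return several candidate outputs for inspection (Quach et al., 2024; Deutschmann et al., 2024). The interface limits the number or total length of the candidates, and the serving system limits the computation spent on them. Both limits apply to each request. The question is how much reliability can be retained under them.

Budget-First Conformal Robustness Control (BCRC; Anonymous, 2027) fixes the budget and then minimizes failure risk. For an input with outcome distribution $\pi$, its shortlisting benchmark is

$$\alpha^\star(T)=\min\{1-\pi(\mathcal U):\ \mathcal C(\mathcal U)\le T\}. \tag{1}$$

With a scored candidate pool and a cardinality cost, sorting attains (1). Open-ended generation and token budgets are left outside that framework (Anonymous, 2027, Appendix B).

Sorting is unavailable there. The model reveals its distribution one prefix at a time, and a probable prefix may dissolve into negligible continuations or run longer than the budget allows. Finding even the most probable string is NP-hard (Casacuberta & de la Higuera, 2000), and beam search often misses it (Stahlberg & Byrne, 2019). One might expect such errors to accumulate with output length.

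We show that they do not, and we determine their worst-case cost (Table 1). In particular, **beam search of width $T$ misses at most twice the probability missed by the exact Top-$T$ list, at any length.** Under token budgets, a bounded ratio requires slack, and randomization reduces the required slack exponentially.

**Table 1:** Optimal worst-case ratio of expected missed probability to $\alpha^\star(T)$.

| Deployment budget | Search budget | Deterministic | Randomized |
|---|---|---|---|
| $T$ outputs | $L\ge T$ generations | $1+T/L$ | $\dfrac{2}{1+\sqrt{1-T/L}}$, within $T/L^2$ |
| $T$ tokens | $(1+\delta)T$ calls | $1+1/\delta$ | $(1+o(1))\ln(1/\delta)$ as $\delta\to0$ |

## 2 Related Work

**Guarantees for decoding.** Dembczyński et al. (2012) give additive guarantees for finding the mode of a probability tree. Zhuo et al. (2020) study the mismatch between tree training and beam search, and Yao & Zhu (2026) measure the loss of beam search against exhaustive ranking. Cooper et al. (2026) use constrained beams to estimate extraction probabilities. He et al. (2026) analyze sample-based beam search under coverage assumptions. Our bounds are relative to the optimal tail mass, like heavy-hitter bounds for data streams (Berinde et al., 2010). We know of no earlier determination of these ratios for decoding.

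**Sampling without replacement.** Stochastic beam search draws distinct sequences from the model (Kool et al., 2019). Our randomized list decoder instead uses the resampling step of Fearnhead & Clifford (2003); see also Shah & Kroese (2018). Lemma B.1 is a top-down form of the recurrence for variance-optimal sampling (Cohen et al., 2011). Both of our list decoders are therefore existing algorithms. Our contribution is their risk guarantees and the matching lower bounds.

**Tree search and scheduling.** Levin tree search bounds the work needed to reach one target (Orseau et al., 2018). Our clock (3) is the slenderness cost of Orseau et al. (2024), and the deterministic token upper bound follows quickly from their counting argument. Token budgets also resemble scheduling with unknown job lengths, including jobs with precedence constraints (Lassota et al., 2023). From that area we borrow resource augmentation (Kalyanasundaram & Pruhs, 2000), memoryless hard instances (Motwani et al., 1994), and exponentially perturbed thresholds (Kalyanasundaram & Pruhs, 2003). The new step is a multiscale veto rule that handles arbitrary masses and shared prefixes under a hard stopping budget.

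## 3 Budget-First Decoding

### 3.1 Problem Setup

**Model access.** Fix an input. An *output* is a string over a finite vocabulary followed by a stop symbol. The model is a finitely supported distribution $\pi$ on outputs. The *mass* $p(v)$ of a string $v$ is the probability that the output begins with $v$. Strings of positive mass form a tree whose leaves are outputs. We write $u\preceq v$ when $u$ is a prefix of $v$, and $u\prec v$ when it is a proper prefix.

A *call* at an unfinished string returns its next-symbol distribution, or reports zero mass. Decoders may call arbitrary strings adaptively. Those we analyze call only nodes already revealed, so they know the mass of every revealed node.

**Budgets.** We consider two settings.

- *List budget.* Here $\mathcal C(\mathcal U)=|\mathcal U|$. Outputs have length at most $H$, and the decoder may make $LH$ calls, where $L\ge T$.
- *Token budget.* Here $\mathcal C(\mathcal U)$ is either the total length of the members of $\mathcal U$, or the number of their distinct proper prefixes. The second cost counts shared tokens once and never exceeds the first. The decoder may make $L=\lfloor(1+\delta)T\rfloor$ calls.

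On every run, a decoder must respect the call limit and return a list with $\mathcal C(\mathcal U)\le T$. Its *missed mass* is $\bar\alpha=1-\pi(\mathcal U)$, the counterpart of the budget-induced level of BCRC. It has *ratio* $R$ if $\mathbb E\bar\alpha\le R\,\alpha^\star(T)$ for every vocabulary, length bound, and model.

Each decoder below returns the most probable feasible subset of the outputs it has found. This requires sorting or a knapsack dynamic program, and no further calls.

### 3.2 Decoding under List Budgets

**Algorithm 1: Beam Search and Resampled Beam Search**

1. Start with the root, with weight $1$.
2. Replace each internal node $v$ in the beam by its children $u$, with weights $w_u=w_v\,p(u)/p(v)$. Leaves remain in the beam.
3. If there are more than $L$ nodes, prune by one of two rules.
   - *Beam search:* keep the $L$ nodes of largest mass.
   - *Resampled beam search:* solve $\sum_v\min\{1,w_v/\tau\}=L$ for $\tau$. By systematic sampling, keep exactly $L$ nodes with inclusion probabilities $\min\{1,w_v/\tau\}$. Reset each surviving weight to $\max\{w_v,\tau\}$.
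4. Repeat steps 2 and 3 until only leaves remain. Return the $T$ most probable, or all if there are fewer.

**Theorem 3.1 (List budgets).** *Let $1\le T\le L$ be integers, $s=\sqrt{1-T/L}$, and $\alpha=\alpha^\star(T)$.*

*(a) Beam search satisfies $\bar\alpha\le(1+T/L)\alpha$. No deterministic decoder has a smaller ratio.*

*(b) Resampled beam search has ratio $2/(1+s)$. More precisely,*

$$\mathbb E\bar\alpha\le\begin{cases}\dfrac{2\alpha}{1+s},&\alpha\le s,\\[2mm] 1-\dfrac LT(1-\alpha)^2,&\alpha\ge s.\end{cases} \tag{2}$$

*(c) For every randomized decoder, integer $N>L$, and $\varepsilon>0$, some model has $\alpha=1-T/N$ and*

$$\mathbb E\bar\alpha\ge1-\frac LT(1-\alpha)^2-\varepsilon.$$

*Consequently, no randomized decoder has ratio below $2/(1+s)-T/L^2$.*

At $L=T$, the expected mass of the resampled list is at least the square of the Top-$T$ mass. For a target ratio $1+\varepsilon\le2$, deterministic decoding needs $L\ge T/\varepsilon$, whereas $L\ge(1+\varepsilon)^2T/(4\varepsilon)$ suffices with resampling.

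**Remark 3.2 (Other sampling rules).** Take $T$ outputs of mass $(1-\alpha)/T$ and one of mass $\alpha$. As $\alpha\to0$, drawing $T$ outputs without replacement includes the light one with probability $(1+o(1))\alpha T\sum_{k\le T}1/k$. Stochastic beam search of width $T$ therefore has no ratio below $1+\sum_{k\le T}1/k$. Independent sampling has no finite ratio for $T\ge2$, since it can miss outputs when $\alpha=0$.

### 3.3 Decoding under Token Budgets

The *frontier* consists of the revealed internal nodes not yet called. Initially it contains only the root. The *clock decoder* repeatedly calls the frontier node that minimizes

$$\theta(v)=\sum_{u\preceq v}\frac1{p(u)}. \tag{3}$$

It spreads work in proportion to mass, so it may stop with many valuable outputs almost finished. Random speeds reduce this risk when each subtree is light compared with the mass that will be missed. That mass is unknown, so we randomize at every scale and let each scale veto a small part of the frontier.

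Set $c=\ln(1+1/\delta)$ and $\rho=c^{1/5}$, and assume $\delta$ is small enough that $\rho\ge8$. Draw $\xi$ uniformly from $[0,1]$, and put

$$a_k=\rho^{k+\xi},\qquad b_k=2c\,a_k,\qquad k\in\mathbb Z.$$

At scale $k$, an internal node is *light* if its mass is at most $a_k$. A *block* is a maximal subtree of light nodes. Each block at each scale receives an independent speed $\sigma$ with distribution function

$$F(u)=\delta(e^{cu}-1),\qquad 0\le u\le1. \tag{4}$$

For a light node $v$, let $\theta_k(v)$ be the sum (3) restricted to light nodes. Its *priority* is $\vartheta_k(v)=\theta_k(v)/\sigma$, where $\sigma$ is its block's speed. Other internal nodes have priority $0$.

**Algorithm 2: Multiscale Decoder**

Repeat until $L$ calls have been made or the frontier is empty.

1. For each frontier node $v$, let $M_k(v)$ be the total mass of frontier nodes $u$ with $\vartheta_k(u)\ge\vartheta_k(v)$. Scale $k$ *vetoes* $v$ if $M_k(v)<b_k$.
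2. Find the least $\kappa$ such that every frontier node is vetoed by some scale $k\le\kappa$.
3. Among nodes vetoed by no scale $k<\kappa$, call one that minimizes $\vartheta_\kappa$.

A scale vetoes nothing when $b_k$ is below every frontier mass, and everything when $b_k>1$. Each step therefore uses finitely many scales.

**Theorem 3.3 (Token budgets).** *For either token cost, let $R_{\rm det}(\delta)$ and $R_{\rm rand}(\delta)$ be the infima of the deterministic and randomized ratios achievable for all $T$. For every $\delta>0$,*

$$R_{\rm det}(\delta)=1+\frac1\delta,\qquad R_{\rm rand}(\delta)\ge(1+\delta)\ln\Big(1+\frac1\delta\Big).$$

*The clock decoder attains $R_{\rm det}(\delta)$. As $\delta\to0$, Algorithm 2 has ratio*

$$\Big(1+O\Big(\frac1{\ln\ln(1/\delta)}\Big)\Big)\ln\frac1\delta.$$

In particular, exactly $T$ calls permit no ratio bounded in $T$. Neither decoder uses $T$ to order its calls, so for a given $\delta$ a single nested search serves all budgets.

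## 4 Deployment Risk and Post-Hoc Certification

Let $(X,Y)\sim P$, and decode each input with a fitted model $\pi(\cdot\mid x)$ and fresh randomness. Let $\alpha_P^\star(T)$ be the smallest value of $\mathbb P\{Y\notin\mathcal U(X)\}$ over all pointwise feasible rules. Define the Hellinger error $\eta$ by

$$\eta^2=\mathbb E\sum_y\Big(\sqrt{P(y\mid X)}-\sqrt{\pi(y\mid X)}\Big)^2.$$

**Corollary 4.1 (Deployment risk).** *A decoder with ratio $R$ satisfies*

$$\mathbb P\{Y\notin\mathcal U(X)\}\le\Big(\sqrt{R\,\alpha_P^\star(T)}+(1+\sqrt R)\,\eta\Big)^2.$$

For maximum likelihood on $n$ i.i.d. examples over a finite, well-specified class $\Theta$, we have $\eta^2\le2\ln(|\Theta|/\zeta)/n$ with probability at least $1-\zeta$ (see Foster et al., 2024). The resulting guarantee has no explicit dependence on output length. The held-out certificate of Anonymous (2027, Proposition 4.1) also applies without any assumption on the model, by treating the decoder's seed as part of the input.

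## 5 Conclusion

Budget-first shortlisting extends to open-ended generation at a price independent of output length. Under list budgets the price is at most two, and beam search is optimal among deterministic decoders. Under token budgets the optimal price is inverse in the slack for deterministic decoders and logarithmic for randomized ones.

## A Limitations

Failure here means missing the realized string. We do not compete with an oracle that exploits several acceptable answers. All bounds are worst-case, and we report no experiments. The analysis of Algorithm 2 identifies the leading constant but applies only to extremely small $\delta$. We do not determine $R_{\rm rand}(\delta)$ exactly for fixed $\delta$.

## B Proofs for List Budgets

In Appendices B and C, $S$ is an optimal list in (1), taken within the support of $\pi$, and $\alpha=1-\pi(S)$. A node is *good* if it is a prefix of a member of $S$, and *bad* otherwise. Pairwise incomparable bad nodes have total mass at most $\alpha$.

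Let $D$ be the mass of the members of $S$ that the search does not find. Every subset of $S$ is feasible, so

$$\bar\alpha\le\alpha+D. \tag{5}$$

### B.1 Upper Bound in Theorem 3.1(a)

If nothing is pruned, then $D=0$. Otherwise, let $t$ be the largest mass of any pruned node, and write $\bar p=\min\{p,t\}$. Let $B_0$ be the beam just after a round that prunes a node of mass $t$. Then $\sum_{B_0}\bar p=Lt$, and every later beam has exactly $L$ nodes.

Consider a later round taking $B$ to $B'$ and pruning the set $Q$. We claim that

$$\sum_{v\in B}\bar p(v)-\sum_{v\in B'}\bar p(v)\le\sum_{v\in Q}\min\{p(v),\,t-p(v)\}. \tag{6}$$

Regard a leaf as its own only child. If $v\in B$ has children $u_1,u_2,\ldots$ in decreasing order of mass, then

$$\sum_i\bar p(u_i)-\bar p(v)\ge\sum_{i\ge2}\big(2\bar p(u_i)-t\big)_+. \tag{7}$$

If the right side vanishes, this is subadditivity of $\min\{\cdot,t\}$. Otherwise $\bar p(u_2)>t/2$. We then use $\bar p(u_1)+\bar p(u_2)-\bar p(v)\ge2\bar p(u_2)-t$, together with $\bar p(u_i)\ge(2\bar p(u_i)-t)_+$ for $i\ge3$.

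Across all parents, exactly $|Q|$ children have index $i\ge2$. The set $Q$ consists of the $|Q|$ lightest children. Summing (7) therefore gives

$$\sum_{B'}\bar p+\sum_Qp-\sum_B\bar p\ge\sum_Q(2p-t)_+,$$

which is (6).

Now sum (6) over the rounds after $B_0$:

$$Lt\le\sum_{y\text{ in the final beam}}\bar p(y)+\sum_{v\text{ pruned after }B_0}\min\{p(v),\,t-p(v)\}.$$

The nodes on the right are pairwise incomparable, so the bad ones contribute at most $\alpha$. A surviving member of $S$ contributes at most $t$. A pruned good node contributes at most $t-\pi(y)$ for a missed $y\in S$ below it.

No member of $S$ is used twice, and every missed member has $t-\pi(y)\ge0$. Hence $Lt\le\alpha+Tt-D$. Since also $D\le Tt$,

$$\alpha\ge D+(L-T)t\ge\frac LT\,D.$$

The result follows from (5). □

### B.2 Proof of Theorem 3.1(b)

If there are at most $L$ outputs, all are found. Assume there are more.

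**Lemma B.1 (Exact inclusion probabilities).** *Let $\tau^\star>0$ be the unique solution of $\sum_y\min\{1,\pi(y)/\tau^\star\}=L$. The final resampled beam contains $y$ with probability $x_y=\min\{1,\pi(y)/\tau^\star\}$.*

*Proof.* Expansion preserves total weight. So does pruning: if $h$ nodes have weight at least $\tau$, the others have total weight $(L-h)\tau$ both before and after it.

After a pruning, all $L$ weights are at least $\tau$. Splitting them leaves $\sum_v\min\{1,w_v/\tau\}\ge L$, so successive thresholds do not decrease. By induction, with $\tau$ the latest threshold and initially $0$,

$$p(v)\le w_v\le\max\{p(v),\tau\}.$$

Now let $\tau$ be the last threshold. No node splits after the last pruning, so every final weight equals $\max\{\pi(y),\tau\}$. Every output with $\pi(y)\ge\tau$ survives, since its ancestors' weights are never below a threshold. Conservation of weight gives

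$$1=L\tau+\sum_y(\pi(y)-\tau)_+,$$

with the sum over all outputs. Thus $\tau=\tau^\star$ on every run.

Fix $y$. Consider the process equal to $w_v\pi(y)/p(v)$ while a prefix $v$ of $y$ is in the beam, and to $0$ afterwards. Expansion leaves it unchanged, and pruning preserves its conditional mean. It starts at $\pi(y)$ and ends at $\max\{\pi(y),\tau^\star\}\mathbf 1\{y\text{ survives}\}$. Taking expectations proves the lemma. □

Write $\lambda=L/T$ and $x=T^{-1}\sum_{y\in S}x_y$. Since $\tau^\star x_y\le\pi(y)$ for all $y$,

$$A:=\tau^\star(L-Tx)\le\alpha,\qquad B:=\tau^\star Tx\le1-\alpha.$$

By concavity,

$$\mathbb ED=\tau^\star\sum_{y\in S}x_y(1-x_y)\le\tau^\star Tx(1-x)=B-\frac{\lambda B^2}{A+B}.$$

For any $z$, we have $B^2/(A+B)\ge2zB-z^2(A+B)$. Therefore

$$\mathbb ED\le\lambda z^2A+\big(1-\lambda(2z-z^2)\big)B.$$

Both coefficients are nonnegative for $0\le z\le1-s$, because $\lambda=1/(1-s^2)$. Substituting the bounds on $A$ and $B$ into (5) gives

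$$\mathbb E\bar\alpha\le1+\lambda z^2-2\lambda z(1-\alpha).$$

The choice $z=1-s$ gives $2\alpha/(1+s)$ for every $\alpha$. When $\alpha\ge s$, the choice $z=1-\alpha$ gives the second line of (2). □

## C Proofs for Token Budgets

Under either token cost, at most $T$ internal nodes are good. If $\alpha=0$, both decoders find every output, so assume $\alpha>0$. For any set $J$ of internal nodes,

$$|J|=\sum_y\pi(y)\sum_{v\in J,\ v\prec y}\frac1{p(v)}. \tag{8}$$

### C.1 The Clock Decoder

Suppose a member of $S$ is missed. Let $t$ be the smallest clock of an uncalled internal node. Clocks increase along paths, so every called node has clock at most $t$.

At least $L-T+1>\delta T$ bad nodes were called. By (8), their number is at most $\alpha t$. Every missed output $y$ has $\sum_{v\prec y}1/p(v)\ge t$, so (8) applied to the good nodes gives $Dt\le T$. Hence $D\le\alpha/\delta$, and (5) gives the ratio $1+1/\delta$. □

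### C.2 One Scale

Condition on $\xi$ and fix a scale $k$. For $t>0$, let $W_k(t)$ be the mass of the outputs whose parent has priority at least $t$. This function is nonincreasing. For $w>0$, define

$$J_k(w)=\{v\text{ internal}:\ \vartheta_k(v)=0\ \text{ or }\ W_k(\vartheta_k(v))\ge w\}.$$

This set depends on the speeds at scale $k$, but not on the order of the calls.

**Lemma C.1.** *Suppose $\alpha\le\beta\le a_k\le\rho\beta$, and let $w=(1+6/\rho)c\beta$. Then*

$$\mathbb P\{|J_k(w)|>(1+\delta)T\}\le q:=\frac{2+\ln\rho}{\rho^2}.$$

*Proof.* Every bad internal node is light, since its mass is at most $\alpha\le a_k$.

For a block $j$ with speed $\sigma_j$, let $g_j(r)$ be the mass of the members of $S$ whose parent $v$ lies in that block and satisfies $\theta_k(v)\ge r$. Thus $0\le g_j\le a_k$. By (8), for every $r_0\ge0$,

$$\#\{\text{good }v\text{ in block }j:\ \theta_k(v)\ge r_0\}\ge\int_{r_0}^\infty g_j(r)\,dr. \tag{9}$$

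Indeed, along the path to an output with parent $v$, the terms $1/p(u)$ with $\theta_k(u)\ge r_0$ sum to at least $(\theta_k(v)-r_0)_+$. In particular, $g=\sum_jg_j$ satisfies $\int_0^\infty g\le T$.

Put $G(t)=\sum_jg_j(t\sigma_j)$, so that $W_k(t)\le G(t)+\beta$. The function $\mathbb EG(t)$ is continuous and tends to $g(0)$ as $t\to0$ and to $0$ as $t\to\infty$.

If $g(0)\le(1+4/\rho)c\beta$, then $W_k(t)<w$ for every $t>0$. In that case $J_k(w)$ contains only nodes that are not light, which are good, and we are done. Otherwise fix a nonrandom $t>0$ with

$$\mathbb EG(t)=(1+4/\rho)c\beta.$$

*Step 1: the set $J_k(w)$ lies below priority $t$.* The summands of $G(t)$ are independent and lie in $[0,a_k]$. Hence $\operatorname{Var}G(t)\le a_k\mathbb EG(t)\le2\rho c\beta^2$. By Chebyshev's inequality, except with probability $2\rho^3/c$,

$$W_k(t)<(1+5/\rho)c\beta+\beta\le w.$$

On this event every node in $J_k(w)$ has priority below $t$.

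*Step 2: few bad nodes lie below priority $t$.* Speeds are at most $1$, so such nodes have $\theta_k(v)<t$. By (8), there are at most $\alpha t\le\beta t$ of them.

*Step 3: enough good nodes lie at or above priority $t$.* Let $d=(\ln\rho)/c$. By (9), their number is at least

$$Z=\sum_j\int_{t\sigma_j}^{t(\sigma_j+d)}g_j(r)\,dr.$$

Let $f=F'$ on $[0,1]$, and extend $F$ by zero on the negative axis. Definition (4) gives, for $0\le u\le1$,

$$F(u)-F(u-d)\ge\delta e^{cu}-\delta-\delta e^{c(u-d)}=(1-1/\rho)\frac{f(u)}c-\delta.$$

Since $\int_0^tg(r)f(r/t)\,dr=t\,\mathbb EG(t)$, we obtain

$$\mathbb EZ\ge\int_0^tg(r)\big[F(r/t)-F(r/t-d)\big]dr\ge(1-1/\rho)(1+4/\rho)\beta t-\delta T.$$

Thus $\mu:=\mathbb EZ+\delta T\ge(1+2/\rho)\beta t$.

The summands of $Z$ are independent and lie in $[0,a_ktd]$, so $\operatorname{Var}Z\le a_ktd\,\mu$. The function $\mu/(\mu-\beta t)^2$ decreases for $\mu>\beta t$. Chebyshev's inequality therefore gives

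$$\mathbb P\{Z+\delta T<\beta t\}\le\frac{a_ktd\,\mu}{(\mu-\beta t)^2}\le\frac{\rho^3\ln\rho}{c}.$$

Outside the two exceptional events, $|J_k(w)|\le(T-Z)+\beta t\le(1+\delta)T$. Their total probability is at most $q$, because $c=\rho^5$. □

### C.3 Combining the Scales

**Lemma C.2.** *If the frontier has mass $W$, the node $v$ chosen by Algorithm 2 satisfies, for every $k$,*

$$M_k(v)\ge\min\Big\{b_k,\ W-\frac{b_k}{\rho-1}\Big\}.$$

*Proof.* Scale $k$ vetoes total mass less than $b_k$, as one sees by evaluating $M_k$ at its vetoed node of least priority. The scales below $k$ therefore veto mass at most $\sum_{i<k}b_i=b_k/(\rho-1)$.

For $k<\kappa$, the node $v$ is not vetoed, so $M_k(v)\ge b_k$. For $k=\kappa$, every node spared by the lower scales counts towards $M_k(v)$. For $k>\kappa$, the lower scales veto the whole frontier, so $W-b_k/(\rho-1)\le0$. □

*Proof of the guarantee for Algorithm 2.* Let $W_{\rm end}$ be the final frontier mass, so $D\le W_{\rm end}$. Take $k,\beta,w$ as in Lemma C.1, and note that $w\le2c\beta\le b_k$. We claim that

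$$|J_k(w)|\le(1+\delta)T\quad\Longrightarrow\quad W_{\rm end}<w+\frac{b_k}{\rho-1}. \tag{10}$$

Suppose the conclusion fails. The frontier mass never increases, so Lemma C.2 gives $M_k(v)\ge w$ for each of the $L$ called nodes at the time of its call. The same holds for the node that would be called next.

Priorities do not decrease along paths. Hence $W_k(\vartheta_k(v))\ge M_k(v)$ whenever $\vartheta_k(v)>0$. All these $L+1>(1+\delta)T$ nodes thus belong to $J_k(w)$, proving (10).

Choose $k_0$ with $\alpha\le a_{k_0}<\rho\alpha$. Since $\xi$ is uniform,

$$\mathbb E a_{k_0}=\alpha\,\frac{\rho-1}{\ln\rho}.$$

For $i\ge0$, apply Lemma C.1 at scale $k_0+i$ with $\beta=\rho^i\alpha$. Let $I$ be the first $i$ for which the premise of (10) holds. Given $\xi$, the scales are independent, so $\mathbb P\{I\ge i\}\le q^i$.

If $I=0$, then $W_{\rm end}\le(1+6/\rho)c\alpha+2ca_{k_0}/(\rho-1)$. If $I=i\ge1$, then $W_{\rm end}\le6c\rho^i\alpha$. Consequently,

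$$\mathbb EW_{\rm end}\le c\alpha\Big[1+\frac6\rho+\frac2{\ln\rho}+6\sum_{i\ge1}(q\rho)^i\Big].$$

Since $q\rho=(2+\ln\rho)/\rho$, the bracket is $1+O(1/\ln c)$. Equation (5) completes the proof. □

## D Proofs of the Lower Bounds

### D.1 Hidden-Branch Models

Use a vocabulary of size $V\ge N$. The root has $N$ children, each of mass $1/N$. Branch $j$ continues deterministically through $\ell_j$ *hidden tokens*, drawn independently and uniformly when the model is constructed. A *sharp* branch then stops. A *diffuse* branch emits one uniformly distributed token and then stops. Lengths and types are chosen independently of the hidden tokens.

Each branch has a *tip*, initially its first token. A call at the tip advances it through the next hidden token, if one remains. The branch is *complete* when none remains. A string *guesses* if it begins with the tip of an incomplete branch followed by the correct next token.

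In the *idealized run*, every call strictly extending the tip of an incomplete branch is answered "zero mass." All other calls are answered truthfully.

**Lemma D.1.** *Suppose a decoder makes at most $n$ calls and lists at most $T$ strings. With probability at least $1-(n+T)/V$, no call or listed string guesses, and the real and idealized runs coincide.*

*Proof.* In the idealized run, hidden tokens beyond the tips are independent of the transcript so far. Each call or listed string therefore guesses with probability at most $1/V$. The two runs agree until the first guess. □

Under all our costs, a feasible list has at most $T$ members. Without a guess, it captures mass only from complete branches.

### D.2 List Budgets

Take $\ell_j=h=3L+1$ and $H=h+3$. Since $LH<(L+1)h$, at most $L$ branches can be completed. With exactly $T$ sharp branches, $\alpha^\star(T)=1-T/N$. Outputs from diffuse branches contribute at most $T/(NV)$ to any feasible list.

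**Deterministic decoders.** Let $N=L+T$, and run the decoder with all branches diffuse. For $V>LH+T$, Lemma D.1 provides hidden tokens for which it never guesses. Now make $T$ incomplete branches sharp. The transcript is unchanged, so $\bar\alpha\ge1-T/(NV)$, while $\alpha^\star(T)=L/N$. Letting $V\to\infty$ gives the ratio $1+T/L$. This completes Theorem 3.1(a). □

**Randomized decoders.** Choose the $T$ sharp branches uniformly. The idealized transcript depends only on the types of complete branches. If fewer than $L$ branches are completed, continue until $L$ are. By exchangeability, each successively completed branch is sharp with probability $T/N$. The expected captured mass is therefore at most $LT/N^2+o(1)$ as $V\to\infty$. Averaging gives a fixed model with the property stated in Theorem 3.1(c).

The resulting ratio is at least $1+\varphi(N)$, where

$$\varphi(N)=\frac TN\cdot\frac{N-L}{N-T}.$$

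If $L=T$, take $N=T+1$, which gives $\varphi(N)\ge1-1/T$. Otherwise put $N_0=L(1+s)$ and $N=\lceil N_0\rceil$. The second factor of $\varphi$ is increasing and at most $1$, so

$$\varphi(N)\ge\varphi(N_0)-\frac T{N_0^2}\ge\frac{1-s}{1+s}-\frac T{L^2}.\qquad\square$$

### D.3 Token Budgets

All branches are now sharp. Under either token cost, listing branch $j$ adds at most $\ell_j+2$.

**Deterministic decoders.** Start with every $\ell_j=L+1$. For large $V$, fix hidden tokens for which the decoder never guesses. Let $e_j$ be the number of tokens it reveals in branch $j$, so $\sum_je_j\le L$.

Put $m=\lfloor TN/(L+3N)\rfloor$. Shorten the $m$ branches with smallest $e_j$ to $\ell_j=e_j+1$. The transcript is unchanged and no branch is complete, so $\bar\alpha=1$. The shortened branches cost at most $m(L/N+3)\le T$ in total. Thus $\alpha^\star(T)\le1-m/N$.

Letting $T\to\infty$ and then $N\to\infty$ gives $m/N\to1/(1+\delta)$. Hence $R_{\rm det}(\delta)\ge1+1/\delta$. □

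**Randomized decoders.** Draw the lengths independently from the geometric distribution on $\{0,1,\ldots\}$ with stopping probability $1/h$.

In the idealized run, calls strictly beyond a tip return zero mass whether or not the branch is complete. Only calls at tips provide new information about lengths. Such a call reveals a new stop with conditional probability at most $1/h$. Grant one extra call at every tip at the end, so that every complete branch has been seen to stop. The expected number of complete branches is at most $(L+N)/h$. Lemma D.1 gives

$$\mathbb E\bar\alpha\ge1-\frac{L+N}{Nh}-\frac{L+T}V.$$

Let $x=\ln(1+1/\delta)$ and $\nu=1-(1+x)e^{-x}$. As $h\to\infty$,

$$\mathbb P\{\ell_j>xh\}\to e^{-x},\qquad h^{-1}\mathbb E\big[(\ell_j+2)\mathbf 1\{\ell_j\le xh\}\big]\to\nu.$$

Fix $\varepsilon>0$ and set $T=\lceil Nh(\nu+\varepsilon)\rceil$. For large $h$, the law of large numbers shows that the branches with $\ell_j\le xh$ form a feasible list with probability tending to $1$ as $N\to\infty$. Hence $\limsup_N\mathbb E\alpha^\star(T)\le\mathbb P\{\ell_j>xh\}$.

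A decoder with ratio $R$ must satisfy $\mathbb E\bar\alpha\le R\,\mathbb E\alpha^\star(T)$ over this random model. Let $V$, $N$, and $h$ tend to infinity in that order, and then let $\varepsilon\to0$. We obtain

$$R\ge e^x\big(1-(1+\delta)\nu\big)=(1+\delta)\ln(1+1/\delta).$$

This completes Theorem 3.3. □

## E Proof of Corollary 4.1

Let $\mathbb P$ be the joint law of the input, the seed, and the outcome. Let $\mathbb Q$ be the same law with the outcome drawn from the model. The triangle inequality in $L^2$ gives $|\sqrt{\mathbb P(E)}-\sqrt{\mathbb Q(E)}|\le\eta$ for every event $E$.

Let $S_P(x)$ be an optimal feasible list for $P(\cdot\mid x)$. It is also a feasible comparator for the model, so

$$\mathbb Q\{Y\notin\mathcal U(X)\}\le R\,\mathbb Q\{Y\notin S_P(X)\}\le R\Big(\sqrt{\alpha_P^\star(T)}+\eta\Big)^2.$$

Applying the triangle inequality once more, to the event $\{Y\notin\mathcal U(X)\}$, proves the claim. □
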